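# Residual-based estimation of intermediate expectiles in heavy-tailed heteroscedastic regression: sharp ranges of levels under smooth noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** Expectiles are the asymmetric least squares counterparts of quantiles. Consider the model $Y=g(X)+\sigma(X)\varepsilon$, with i.i.d., centred, square-integrable errors having extreme value index $\gamma\in(0,1/2)$. It is known that the expectile of $\varepsilon$ at an intermediate level $1-k/n$ can be estimated as precisely from residuals as from the errors, provided the residuals are uniformly accurate to order $o(k^{-1/2})$. We prove an expansion that contains this result and requires no rate of convergence from uniformly consistent out-of-sample fits. We then construct a corrected estimator and find exactly at which levels the oracle limit law is attainable, uniformly over $s$-Hölder functions $g$ and $\sigma$ on $[0,1]^d$. For this we assume that $s$ is known, that the design is independent of the errors, and that the noise has a smooth density with Student-type derivative bounds. The range is $k=o(n^{4s/d})$ in the worst case over designs. It is $k=o(n^{8s/(4s+d)})$ for i.i.d. covariates with a known density bounded away from zero and infinity, a setting in which the uniform accuracy condition forces $k=o(n^{2s/(2s+d)})$.

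**MSC 2020 subject classifications:** Primary 62G32; secondary 62G08, 62G20.

**Keywords and phrases:** Bias correction, expectiles, heavy tails, heteroscedasticity, oracle property, residual-based estimators.

## 1. Introduction

### 1.1. Motivation

The $\tau$th expectile $\xi_\tau(Z)$ of an integrable random variable $Z$, introduced in [17], minimises $t\mapsto\mathbb E[\eta_\tau(Z-t)-\eta_\tau(Z)]$, where $\eta_\tau(y)=|\tau-\mathbb 1\{y\le0\}|y^2$. For $\tau\ge1/2$ it is a coherent and elicitable risk measure [21], and applications call for levels close to 1. In the model
$$Y_i=g(X_i)+\sigma(X_i)\varepsilon_i,\qquad 1\le i\le n,\tag{1}$$
where the $\varepsilon_i$ are independent copies of a centred variable $\varepsilon$ and $\varepsilon_i$ is independent of $X_i$, conditional expectiles equal $g(x)+\sigma(x)\xi_\tau(\varepsilon)$. The extreme value part of the problem is thus to estimate $\xi_\tau(\varepsilon)$ without observing the errors.

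Throughout, $\tau_n\to1$ is intermediate, meaning that $k=n(1-\tau_n)\to\infty$, and $\xi_n=\xi_{\tau_n}(\varepsilon)$. Given residuals $\widehat\varepsilon_i$, the Least Asymmetrically Weighted Squares (LAWS) estimator and its unfeasible version are
$$\widehat\xi_n=\arg\min_t\sum_{i=1}^n\eta_{\tau_n}(\widehat\varepsilon_i-t),\qquad\check\xi_n=\arg\min_t\sum_{i=1}^n\eta_{\tau_n}(\varepsilon_i-t).$$
The limit law of $\check\xi_n$ was found in [10]. Girard, Stupfler and Usseglio-Carleve [13, Theorem 2.1] transferred it to $\widehat\xi_n$. They assume that $\varepsilon$ has extreme value index $\gamma\in(0,1/2)$, that its negative part has a moment of order larger than 2, and that
$$\sqrt k\max_{1\le i\le n}\frac{|\widehat\varepsilon_i-\varepsilon_i|}{1+|\varepsilon_i|}\xrightarrow{\mathbb P}0.\tag{2}$$
Their conclusion is that $T_n=\widehat\xi_n$ satisfies
$$\sqrt k\left(\frac{T_n}{\xi_n}-1\right)\xrightarrow d\mathcal N\left(0,\frac{2\gamma^3}{1-2\gamma}\right).\tag{3}$$

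Condition (2) is still in use: [8] verifies it for functional covariates. Related residual-based quantile estimators are studied in [1]. The condition requires $g$ and $\sigma$ to be estimated everywhere more precisely than the tail itself, which confines nonparametric models to small values of $k$. We ask at which levels (3) is actually attainable.

### 1.2. Contribution and earlier work

Say that $T_n$ has the *oracle property* if $\sqrt k(T_n-\check\xi_n)/\xi_n\to0$ in probability. This implies (3).

We first identify the effect of estimating $g$ and $\sigma$ on $\widehat\xi_n$ (Theorem 2.1). We then show that, for a smooth tail, this effect can be removed by estimating finitely many averages of powers of the first-stage error (Theorem 2.2). Such averages are much easier to estimate than $g$ and $\sigma$.

For $s$-Hölder functions on $[0,1]^d$, a design independent of the errors and a smooth noise density, this leads to the following picture.

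| Requirement | Design | Levels |
|---|---|---|
| Condition (2) | i.i.d., known density bounded away from $0$ and $\infty$ | only if $k=o(n^{2s/(2s+d)})$ |
| Conclusion (3) | worst case over all designs | if and only if $k=o(n^{4s/d})$ |
| Conclusion (3) | i.i.d., known density bounded away from $0$ and $\infty$ | if and only if $k=o(n^{8s/(4s+d)})$ |

All requirements are meant uniformly over a Hölder ball. For $s=2$ and $d=12$, the three exponents are $1/4$, $2/3$ and $4/5$. For $s=2$ and $d\le8$, every intermediate level is covered under any design.

Several ingredients are borrowed. Expansions of residual empirical processes at central levels are classical [2, 16], as is cross-fitting (see [9]). The truncated series in Section 2.2 follows the principle of iterated bias correction [14]. Our moment estimators build on the theory of integral functionals [5, 15, 18]; in particular, the separate treatment of cubic terms goes back to [15]. The rates $n^{-2s/d}$ and $n^{-4s/(4s+d)}$ are familiar from variance estimation [7, 18, 19, 20], and so is the idea of hiding a rough function in the noise. Randomising over infinitely many scales to obtain a lower bound at a fixed distribution is a known device, see [3]. What is new here, to our knowledge, is the correction of a tail estimator for unknown location and scale, and the resulting exact ranges of levels.

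Section 2 contains the general theory and Section 3 its applications. Section 4 discusses limitations. Proofs are given in Appendices A–D.

## 2. General theory for expectile estimation from inaccurate residuals

Let $\overline F$ be the survival function of $\varepsilon$. We work under the following condition.

$\mathcal C(\gamma)$: $\mathbb E\varepsilon=0$, $\mathbb E\varepsilon^2<\infty$, and $\overline F$ is regularly varying with index $-1/\gamma$, where $0<\gamma<1/2$.

Suppressing the dependence on $n$, we write the residuals as
$$\widehat\varepsilon_i=a_i\varepsilon_i+b_i+\varrho_i,\qquad a_i>0.$$
If $\widehat\varepsilon_i=(Y_i-\overline g(X_i))/\overline\sigma(X_i)$, one may take $a_i=(\sigma/\overline\sigma)(X_i)$, $b_i=((g-\overline g)/\overline\sigma)(X_i)$ and $\varrho_i=0$. Our substitute for (2) is the following.

$\mathcal R$: The set $\{1,\dots,n\}$ is partitioned into a bounded number of nonrandom folds. Each fold $I$ carries increasing $\sigma$-fields $(\mathcal G_i)_{i\in I}$ such that $\varepsilon_i$ is independent of $\mathcal G_i$, while $a_i$, $b_i$ and the $\varepsilon_j$ with $j\in I$, $j<i$, are $\mathcal G_i$-measurable. Moreover,
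$$\max_i\left(|a_i-1|+\frac{|b_i|}{\xi_n}\right)\xrightarrow{\mathbb P}0\qquad\text{and}\qquad\sqrt k\max_i\frac{|\varrho_i|}{\xi_n+|\varepsilon_i|}\xrightarrow{\mathbb P}0.$$

The measurability requirement holds for cross-fitted residuals from independent data, and for one-step-ahead residuals from nonanticipative time series. No rate is imposed on $(a_i,b_i)$.

### 2.1. The residual-based LAWS estimator

Set
$$D_i=a_i-1+\frac{b_i}{\xi_n},\qquad\overline D_n=\frac1n\sum_{i=1}^nD_i,\qquad V_n=\frac1n\sum_{i=1}^n(D_i-\overline D_n)^2.$$

**Theorem 2.1.** *Assume $\mathcal C(\gamma)$ and $\mathcal R$. Then $\check\xi_n$ satisfies (3), and*
$$\frac{\widehat\xi_n}{\xi_n}=\frac{\check\xi_n}{\xi_n}+\overline D_n+R_n+o_{\mathbb P}(k^{-1/2}),\qquad\text{where }0\le R_n=o_{\mathbb P}(1)\sqrt{V_n}.$$
*If moreover $\varepsilon$ has a density $f$ near $+\infty$ with $yf(y)/\overline F(y)\to1/\gamma$, then*
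$$R_n=\left(\frac{1-\gamma}{2\gamma}+o_{\mathbb P}(1)\right)V_n.$$

*Remark 1.* Since $\xi_n\to\infty$, condition (2) implies $\mathcal R$ with $a_i=1$ and $b_i=0$. Then $\overline D_n=R_n=0$, so Theorem 2.1 of [13] is a special case.

*Remark 2.* When $b_i=0$, the quantity $1+\overline D_n+(1-\gamma)V_n/(2\gamma)$ is the second-order expansion of $(n^{-1}\sum_ia_i^{1/\gamma})^\gamma$, the factor suggested by Breiman's lemma [6]. Thus the LAWS estimator is biased upwards even when the first-stage errors average to zero.

### 2.2. A corrected LAWS estimator

Fix an integer $J\ge2$ and a nonrandom positive sequence $r_n\to0$. For $\alpha=(\alpha_1,\alpha_2)$ with $1\le|\alpha|<J$, let
$$M_\alpha=\frac1n\sum_{i=1}^n(a_i-1)^{\alpha_1}b_i^{\alpha_2}.$$
Let $\widehat M_\alpha$ be an estimator of $M_\alpha$, which we always truncate to $[-r_n^{|\alpha|},r_n^{|\alpha|}]$. It may depend on the data in any way.

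Let $\mathcal P_J$ be the space of bivariate polynomials of total degree less than $J$. Define operators on $\mathcal P_J$ by
$$\Lambda_\alpha P(u,v)=\frac{u^{|\alpha|}}{\alpha!}\,\partial^\alpha P(u,v),\qquad\widehat B=\sum_{1\le|\alpha|<J}\widehat M_\alpha\Lambda_\alpha.$$
Interpolation by $\mathcal P_J$ on the triangular grid $\mathbb G=\{(1+jr_n,lr_n):j,l\ge0,\ j+l<J\}$ has a unique solution. Hence there are unique weights $c_{u,v}$ such that
$$\sum_{(u,v)\in\mathbb G}c_{u,v}P(u,v)=\sum_{j=0}^{J-1}\big((-\widehat B)^jP\big)(1,0)\qquad\text{for all }P\in\mathcal P_J.\tag{4}$$

Put $\lambda_n=(2\tau_n-1)/(1-\tau_n)$ and $\varphi_n(y)=y+\lambda_n\max(y,0)$, a positive multiple of $\eta_{\tau_n}'(y)$. The *corrected estimator* $\widetilde\xi_n$ is the solution $t$ of
$$\sum_{(u,v)\in\mathbb G}c_{u,v}\sum_{i=1}^n\varphi_n(u\widehat\varepsilon_i+v-t)=0\tag{5}$$
that is nearest to $\widehat\xi_n$. We take the smaller one in case of a tie, and $\widehat\xi_n$ if there is no solution.

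**Theorem 2.2.** *Assume $\mathcal C(\gamma)$ and $\mathcal R$. Suppose that $\overline F$ is $J-1$ times continuously differentiable near $+\infty$, with $y^j\overline F^{(j)}(y)=O(\overline F(y))$ for $j<J$. Suppose also that $\max_i\max(|a_i-1|,|b_i|)\le r_n$ with probability tending to 1, and that*
$$\sqrt k\,(r_n^J+\rho_n)\xrightarrow{\mathbb P}0,\qquad\text{where }\rho_n=\max_{1\le|\alpha|<J}|\widehat M_\alpha-M_\alpha|.$$
*Then $\widetilde\xi_n$ has the oracle property.*

*Remark 3.* If the tail is smooth to all orders, any polynomial rate $r_n$ suffices. The accuracy $o_{\mathbb P}(k^{-1/2})$ is required only of the finitely many $\widehat M_\alpha$.

## 3. Applications

### 3.1. Nonparametric location-scale model

Let $s>0$ and $\ell=\lceil s\rceil-1$. The Hölder norm of a function is the sum of the supremum norms of its derivatives of orders $0,\dots,\ell$ and of the $(s-\ell)$-Hölder seminorms of those of order $\ell$. For $L>1$, let $\mathcal H(s,L)$ consist of the pairs $(g,\sigma)$ on $[0,1]^d$ with Hölder norms at most $L$ and $\sigma\ge1/L$.

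Let $\mathcal E(\gamma)$ consist of the laws satisfying $\mathcal C(\gamma)$ and $\mathbb E|\varepsilon|=1$ that have a positive, infinitely differentiable density $f$ with
$$\sup_{y\in\mathbb R}\,(1+|y|)^j\frac{|f^{(j)}(y)|}{f(y)}<\infty\qquad\text{for every }j\ge1.\tag{6}$$
The normalisation is that of [13, Section 3.2]. The rescaled Student law with $1/\gamma$ degrees of freedom belongs to $\mathcal E(\gamma)$.

**Model $(M)$.** Equation (1) holds with $(g,\sigma)\in\mathcal H(s,L)$ and a noise law in $\mathcal E(\gamma)$. The design $(X_1,\dots,X_n)$ is independent of $(\varepsilon_1,\dots,\varepsilon_n)$ and is of one of two types.

- $(D_1)$ The $X_i\in[0,1]^d$ are arbitrary, and may be nonrandom or dependent. We set $k_n^*=n^{4s/d}$.
- $(D_2)$ The $X_i$ are i.i.d., with a known law $P_X$ whose density is bounded away from 0 and $\infty$ on $[0,1]^d$. We set $k_n^*=n^{8s/(4s+d)}$.

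Suppose that $k=o(k_n^*)$. If $s\ge d/4$, this holds for every intermediate level, and we replace $s$ by $d/4$ in the construction below. We may therefore assume $s\le d/4$. Set
$$\kappa=\frac{\min(s,1)}{9d},\qquad r_n=n^{-\kappa},\qquad J=\left\lceil\frac1{2\kappa}\right\rceil,\qquad q=2J.$$

**1. (Pilot step)** Partition $[0,1]^d$ into $Q^d$ congruent *cubes*, with $Q=\lceil n^{1/(4d)}\rceil$. Let $p=\lceil\sqrt n\rceil$. In each cube, take the first $2p$ observations. Let $\overline g$ be the mean of their responses, and $\overline\sigma$ the mean absolute difference of the responses over $p$ disjoint consecutive pairs.

Under $(D_1)$, discard these observations and all those in cubes with fewer than $2p$ points. Under $(D_2)$, run this step on the first $\lceil n^{4/5}\rceil$ observations and discard all of them; if some cube has too few points, return the estimate 1. For the remaining observations, put $\widehat\varepsilon_i=(Y_i-\overline g(X_i))/\overline\sigma(X_i)$.

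The pilot estimates $G\sigma$, where $G=\mathbb E|\varepsilon_1-\varepsilon_2|$. With $e_i=\varepsilon_i/G$ we have
$$\widehat\varepsilon_i=a(X_i)e_i+b(X_i),\qquad a=G\sigma/\overline\sigma,\qquad b=(g-\overline g)/\overline\sigma.$$
This temporary normalisation makes $a$ and $b$ known polynomial functionals of the law of the residual. Indeed, let
$$K_\alpha(y_1,\dots,y_q)=\prod_{j=1}^{\alpha_1}\big(|y_{2j-1}-y_{2j}|-1\big)\prod_{j=1}^{\alpha_2}y_{2\alpha_1+j},$$
and write $K_\alpha[\mu_1,\dots,\mu_q]$ for its integral against a product of signed measures. If $P$ is the law of $ae_1+b$, with constants $a>0$ and $b$, then
$$K_\alpha[P,\dots,P]=(a-1)^{\alpha_1}b^{\alpha_2},\qquad\text{and}\qquad|K_\alpha(y)|\le\prod_{\nu=1}^q(1+|y_\nu|).\tag{7}$$
Below, a *cell* is a dyadic subcube of one of the $Q^d$ cubes.

**2. (Moment step, design $(D_1)$)** Let $m=\lceil(k_n^*/k)^{1/2}\rceil$, and use cells of side $h\asymp(m/n)^{1/d}$. Split the remaining points of each cell into as few *blocks* of at most $m$ points as possible.

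In each block, remove successively $q$ sets $A_1,\dots,A_q$ of *anchors*, as follows. Associate with each point still present its vector of monomials of degree at most $\ell$. Let $A_\nu$ index a basis of the span of these vectors, chosen among them with maximal volume. By Cramer's rule, every point $i$ left at the end satisfies
$$P(X_i)=\sum_{j\in A_\nu}w_{ij}P(X_j)\quad\text{whenever }\deg P\le\ell,\qquad\text{with }|w_{ij}|\le1.\tag{8}$$
Let $I$ be the set of all points left, $N=|I|$, and $\mu_{i\nu}=\sum_{j\in A_\nu}w_{ij}\delta_{\widehat\varepsilon_j}$. Define $\widehat M_\alpha=N^{-1}\sum_{i\in I}U_{i\alpha}$, where
$$U_{i\alpha}=\sum_{\nu=1}^qK_\alpha[\mu_{i1},\dots,\mu_{i,\nu-1},\delta_{\widehat\varepsilon_i},\mu_{i,\nu+1},\dots,\mu_{iq}]-(q-1)K_\alpha[\mu_{i1},\dots,\mu_{iq}].$$

**2′. (Moment step, design $(D_2)$)** Let $I$ index the $N$ remaining observations, and take disjoint subsets $I_1,\dots,I_q$ of size $\lfloor N/q\rfloor$. Let $\Pi_h$ be the orthogonal projection in $L^2(P_X)$ onto the functions that are polynomials of degree at most $\ell$ on each cell of side $h$. Denote its kernel by $\mathcal K_h$, and put
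$$\mu_{\nu,h}(x)=\frac1{|I_\nu|}\sum_{j\in I_\nu}\mathcal K_h(x,X_j)\,\delta_{\widehat\varepsilon_j}.$$
Choose cell sides $h_0\ge h_3\ge h_2=h_1$ with
$$h_0\asymp n^{-1/d},\qquad h_1\asymp n^{-2/(4s+d)},\qquad h_3\asymp\sqrt{h_0h_1}.$$
For $S\subset\{1,\dots,q\}$ with $|S|\le3$, let $\mu_\nu^S=\mu_{\nu,h_{|S|}}-\mu_{\nu,h_0}$ if $\nu\in S$, and $\mu_\nu^S=\mu_{\nu,h_0}$ otherwise. Define
$$\widehat M_\alpha=\sum_{|S|\le3}\int K_\alpha[\mu_1^S(x),\dots,\mu_q^S(x)]\,P_X(dx).$$

**3. (Correction step)** Truncate the $\widehat M_\alpha$. Compute the weights (4) and the corrected estimator $\widetilde\xi_n$ from the residuals indexed by $I$. Finally, restore the normalisation $\mathbb E|\varepsilon|=1$ by setting
$$\xi_n^\dagger=\frac{\widetilde\xi_n}{\widehat S_n},\qquad\widehat S_n=\sum_{(u,v)\in\mathbb G}c_{u,v}\,\frac1N\sum_{i\in I}|u\widehat\varepsilon_i+v|.$$
We let $\xi_n^\dagger=1$ whenever the construction is undefined. The estimator does not use $L$, $\gamma$ or the noise law.

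**Theorem 3.1.** *Work in model $(M)$, with design $(D_1)$ or $(D_2)$, and let $k=o(k_n^*)$. Then, for every noise law in $\mathcal E(\gamma)$ and every $t>0$,*
$$\sup_{(g,\sigma)\in\mathcal H(s,L)}\mathbb P\left(\sqrt k\,\frac{|\xi_n^\dagger-\check\xi_n|}{\xi_n}>t\right)\to0.$$
*In particular, $\xi_n^\dagger$ satisfies (3) uniformly over $\mathcal H(s,L)$. Under $(D_1)$, the convergence is also uniform over designs.*

### 3.2. Sharpness of the range of levels

Call a sequence of designs *separated* if $\min_{i\ne j}\|X_i-X_j\|>c_0n^{-1/d}$ almost surely, for a fixed $c_0>0$.

**Theorem 3.2.** *Work in model $(M)$, with either a separated design of type $(D_1)$ or a design of type $(D_2)$. Suppose that $\limsup k/k_n^*>0$. Then, for every sequence of estimators $T_n$, there is a fixed noise law in $\mathcal E(\gamma)$ for which (3) does not hold uniformly over $\mathcal H(s,L)$.*

*Remark 4.* Regular grids are separated. So is the sequence $X_i=U+i\theta$ modulo 1, where $U$ is uniform on $[0,1]^d$ and $\theta$ is badly approximable, that is, $\inf_{j\ge1}j^{1/d}\operatorname{dist}(j\theta,\mathbb Z^d)>0$. This sequence is stationary. The range $k=o(n^{4s/d})$ is therefore also sharp over the stationary designs allowed in [13].

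The next result shows that no choice of residuals brings Theorem 3.1 within reach of condition (2).

**Proposition 3.1.** *Work in model $(M)$ with design $(D_2)$ and a fixed noise law. If residuals computed from the data satisfy (2) uniformly over $\mathcal H(s,L)$, then $k=o(n^{2s/(2s+d)})$.*

### 3.3. Heteroscedastic single-index model

In the single-index model, [13] obtains (3), as a step towards its Theorem 3.1, for twice differentiable links and $k=n^{1-a}$ with $a>1/5$. That argument uses only the observations in an interior compact set. For smooth noise, these restrictions are not needed to estimate $\xi_n$.

**Corollary 3.1.** *Let the data be i.i.d. from $Y=g(\beta^\top X)+\sigma(\beta^\top X)\varepsilon$, where $X\in\mathbb R^d$ is bounded and independent of $\varepsilon$, and the noise law is in $\mathcal E(\gamma)$. Assume that $\|\beta\|=1$, that $g$ and $\sigma$ are Lipschitz on $\mathbb R$ with $\inf\sigma>0$, and that a $\sqrt n$-consistent estimator of $\beta$ is available. Then, at every intermediate level, there is an estimator of $\xi_n$ with the oracle property.*

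## 4. Discussion and perspectives

Our results concern the expectile of the noise. By Slutsky's lemma, (3) carries over to the estimator $\widehat g(x)+\widehat\sigma(x)\xi_n^\dagger$ of $\xi_{\tau_n}(Y|x)$ if, at that single point,
$$|\widehat\sigma(x)-\sigma(x)|+|\widehat g(x)-g(x)|/\xi_n=o_{\mathbb P}(k^{-1/2}).$$
We do not remove this pointwise requirement. Extrapolation beyond the sample also requires an estimator of $\gamma$, which we do not study.

Theorem 3.1 uses the smoothness condition (6) and the value of $s$, whereas the first part of Theorem 2.1 uses neither. For i.i.d. covariates with an unknown density and $s<d/4$, our results place the boundary between $n^{4s/d}$ and $n^{8s/(4s+d)}$ without locating it. Recent work on variance estimation under rough designs [4, 12] suggests that this question is delicate. Finally, our tuning parameters were chosen to keep the proofs short, and we make no claim about finite-sample performance.

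## Appendix A: General theory: Auxiliary results and their proofs

Throughout the proofs, $n$ is large and $C,c$ are positive constants that may change from line to line. We use two standard consequences of $\mathcal C(\gamma)$, see [11, Appendix B]. First, $\overline F(tx)/\overline F(t)\to x^{-1/\gamma}$ locally uniformly in $x>0$. Second, Karamata's theorem gives
$$\int_t^\infty y^{j-1}\overline F(y)\,dy\sim\frac{t^j\overline F(t)}{1/\gamma-j}\qquad\text{for real }0<j<1/\gamma.$$
Define
$$\psi_n(t)=\mathbb E\varphi_n(\varepsilon-t)=\lambda_n\int_t^\infty\overline F(y)\,dy-t,\qquad Z_n=\frac1{n\xi_n}\sum_{i=1}^n\varphi_n(\varepsilon_i-\xi_n).$$
Then $\lambda_n\sim n/k$ and $\psi_n(\xi_n)=0$. The right derivative of $\psi_n$ is $\psi_n'=-1-\lambda_n\overline F$.

**Lemma A.1.** *Assume $\mathcal C(\gamma)$.*

*(i) We have $\xi_n\to\infty$ and $\lambda_n\overline F(\xi_n)\to(1-\gamma)/\gamma$. Hence $\psi_n'(t_n)\to-1/\gamma$ whenever $t_n/\xi_n\to1$.*

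*(ii) We have $k\operatorname{Var}(Z_n)\to2\gamma/(1-2\gamma)$, and $\sqrt kZ_n$ is asymptotically centred normal with this variance.*

*(iii) Let $Z_I$ be the analogous average over a nonrandom set $I\subset\{1,\dots,n\}$ with $|I|\sim n$. Then $Z_I-Z_n=o_{\mathbb P}(k^{-1/2})$.*

*Proof.* For fixed $t$, $\psi_n(t)\to\infty$, so $\xi_n\to\infty$. Karamata's theorem and $\psi_n(\xi_n)=0$ then give (i).

The linear part of $\varphi_n$ contributes to $\sqrt kZ_n$ a term of variance $O(k/(n\xi_n^2))=o(1)$. Moreover,
$$\mathbb E(\varepsilon-\xi_n)_+^2\sim\frac{2\gamma^2\,\xi_n^2\,\overline F(\xi_n)}{(1-\gamma)(1-2\gamma)},$$
and the squared mean of $(\varepsilon-\xi_n)_+$ is of smaller order. This gives the limiting variance. For $2<j<1/\gamma$ we have $\mathbb E(\varepsilon-\xi_n)_+^j=O(\xi_n^jk/n)$. The Lyapunov sum of order $j$ for the nonlinear part is thus $O(k^{1-j/2})$, which proves (ii).

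Finally, $Z_I-Z_n$ is centred with variance $(n/|I|-1)\operatorname{Var}(Z_n)$. This proves (iii). □

Now put
$$H_{n,t}(a,b)=\frac{\mathbb E\varphi_n(a\varepsilon+b-t)}{\xi_n}=\frac a{\xi_n}\,\psi_n\left(\frac{t-b}a\right),$$
$$\Psi_n(t)=\frac1n\sum_{i=1}^nH_{n,t}(a_i,b_i),\qquad\widehat\Psi_n(t)=\frac1{n\xi_n}\sum_{i=1}^n\varphi_n(\widehat\varepsilon_i-t).$$

**Lemma A.2.** *Assume $\mathcal C(\gamma)$ and $\mathcal R$. For every nonrandom $\iota_n\to0$,*
$$\sup_{|t/\xi_n-1|\le\iota_n}\big|\widehat\Psi_n(t)-\Psi_n(t)-Z_n\big|=o_{\mathbb P}(k^{-1/2}).$$

*Proof.* After enlarging $\iota_n$, the bound $|a_i-1|+|b_i|/\xi_n\le\iota_n$ holds for all $i$ with probability tending to 1. Replace $(a_i,b_i)$ by $(1,0)$ whenever it fails. This preserves $\mathcal G_i$-measurability, so we may assume that the bound always holds. Then $y_i=a_i\varepsilon_i+b_i$ satisfies $|y_i-\varepsilon_i|\le\iota_n(\xi_n+|\varepsilon_i|)$.

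Let $y,y'$ be within $(\xi_n+|\varepsilon_i|)/10$ of $\varepsilon_i$, and let $t\ge3\xi_n/4$. If $\varepsilon_i\le\xi_n/2$, then both $y$ and $y'$ are below $t$. Therefore
$$\frac{|\varphi_n(y-t)-\varphi_n(y'-t)|}{\xi_n}\le\frac{|y-y'|}{\xi_n+|\varepsilon_i|}\,E_i,\qquad E_i=\left(1+\frac{|\varepsilon_i|}{\xi_n}\right)\big(1+\lambda_n\mathbb 1\{\varepsilon_i>\xi_n/2\}\big).\tag{9}$$
Karamata's theorem gives $\mathbb EE_i=O(1)$ and $\mathbb EE_i^2=O(n/k)$. By (9) and the assumption on $\varrho_i$, replacing $\widehat\varepsilon_i$ by $y_i$ changes $\widehat\Psi_n$ by $o_{\mathbb P}(k^{-1/2})$, uniformly in the window. It remains to study
$$\Gamma_n(t)=\frac1{n\xi_n}\sum_{i=1}^n\big\{\varphi_n(y_i-t)-\mathbb E[\varphi_n(y_i-t)\mid\mathcal G_i]\big\}.$$

Within each fold, the summands of $\Gamma_n(\xi_n)-Z_n$ are martingale differences. There are boundedly many folds, so (9) yields
$$\mathbb E(\Gamma_n(\xi_n)-Z_n)^2\le C\iota_n^2\,\mathbb EE_1^2/n\le C\iota_n^2/k.$$
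Next,
$$\Gamma_n(t)-\Gamma_n(\xi_n)=-\frac{\lambda_n}{n\xi_n}\int_{\xi_n}^t\sum_{i=1}^n\big\{\mathbb 1\{y_i>z\}-\mathbb P(y_i>z\mid\mathcal G_i)\big\}\,dz.$$
For $z\ge3\xi_n/4$, the same orthogonality bounds the second moment of the sum by $Cn\overline F(\xi_n/2)\le Ck$. Integrating over the window, the supremum of $|\Gamma_n(t)-\Gamma_n(\xi_n)|$ has expectation at most $C\iota_n/\sqrt k$. □

For a function $H$, set $TH(u,v)=n^{-1}\sum_iH(ua_i,ub_i+v)$.

**Lemma A.3.** *Suppose that $\max_i\max(|a_i-1|,|b_i|)\le r_n$. Then $\sum_{\mathbb G}c_{u,v}=1$ and $\sum_{\mathbb G}|c_{u,v}|\le C$. If $H$ has continuous derivatives of orders $0,\dots,J$ bounded by 1 on $[1/2,3/2]\times[-1/2,1/2]$, then*
$$\Big|\sum_{\mathbb G}c_{u,v}\,TH(u,v)-H(1,0)\Big|\le C(r_n^J+\rho_n).$$
*The constant $C$ depends only on $J$.*

*Proof.* Taking $P=1$ in (4) gives $\sum c_{u,v}=1$. In the basis $((u-1)/r_n)^j(v/r_n)^l$ of $\mathcal P_J$, the operators $r_n^{|\alpha|}\Lambda_\alpha$ have bounded matrices. By truncation, so does $\widehat B$. The Lagrange polynomials of $\mathbb G$ have fixed coordinates in this basis, so (4) shows that the weights are bounded.

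Let $P\in\mathcal P_J$ be the Taylor polynomial of $H$ at $(1,0)$. For $(u,v)\in\mathbb G$, the points $(ua_i,ub_i+v)$ are within $Cr_n$ of $(1,0)$. Hence $|TH-TP|\le Cr_n^J$ on $\mathbb G$.

Taylor's formula at $(u,v)$ gives $TP=P+BP$, with $B=\sum_\alpha M_\alpha\Lambda_\alpha$. Applying (4) to $TP\in\mathcal P_J$,
$$\sum_{\mathbb G}c_{u,v}\,TP(u,v)=\Big(P-(-\widehat B)^JP+\sum_{j<J}(-\widehat B)^j(B-\widehat B)P\Big)(1,0).$$
In any fixed norm on $\mathcal P_J$, we have $\|P\|\le C$, $\|\widehat B\|\le Cr_n$ and $\|B-\widehat B\|\le C\rho_n$. The result follows. □

## Appendix B: General theory: Proofs of the main results

In both proofs, choose a nonrandom $\iota_n\to0$ such that
$$k^{-1/2}+\max_i(|a_i-1|+|b_i|/\xi_n)=o_{\mathbb P}(\iota_n),$$
and let $W_n=\{t:|t/\xi_n-1|\le\iota_n\}$.

**Proof of Theorem 2.1.** The decreasing function $t\mapsto H_{n,t}(a_i,b_i)$ vanishes at $\xi_n(1+D_i)$. The zero $\xi_n^*$ of $\Psi_n$ therefore satisfies $|\xi_n^*/\xi_n-1|\le\max_i|D_i|=o_{\mathbb P}(\iota_n)$. By Lemma A.1(i),
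$$\xi_n\Psi_n'(t)=-1/\gamma+o_{\mathbb P}(1)\qquad\text{uniformly on }W_n.\tag{10}$$
Lemma A.2 then gives, uniformly on $W_n$,
$$\widehat\Psi_n(t)=Z_n-\big(\gamma^{-1}+o_{\mathbb P}(1)\big)\frac{t-\xi_n^*}{\xi_n}+o_{\mathbb P}(k^{-1/2}).$$
With probability tending to 1, this function changes sign on $W_n$. Its unique zero $\widehat\xi_n$ then lies in $W_n$, and
$$(\widehat\xi_n-\xi_n^*)/\xi_n=\gamma Z_n+o_{\mathbb P}(k^{-1/2}).$$
The special case $\widehat\varepsilon_i=\varepsilon_i$ reads
$$\check\xi_n/\xi_n-1=\gamma Z_n+o_{\mathbb P}(k^{-1/2}).\tag{11}$$
By Lemma A.1(ii), $\check\xi_n$ satisfies (3). The announced expansion holds with $R_n=\xi_n^*/\xi_n-1-\overline D_n$.

To evaluate $R_n$, put $t_0=\xi_n(1+\overline D_n)$. Then $R_n$ has the sign of $\Psi_n(t_0)$, and (10) gives $R_n=(\gamma+o_{\mathbb P}(1))\Psi_n(t_0)$. Let $z_i=(\overline D_n-D_i)/a_i$, so that $(t_0-b_i)/a_i=\xi_n(1+z_i)$. Since $\sum_ia_iz_i=0$, the linear terms cancel and
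$$\Psi_n(t_0)=\frac1n\sum_{i=1}^na_i\int_0^{z_i}\lambda_n\big[\overline F(\xi_n)-\overline F(\xi_n(1+z))\big]\,dz.$$
Each integral is nonnegative. It is also $o_{\mathbb P}(1)|z_i|$ uniformly in $i$, by locally uniform regular variation. The Cauchy–Schwarz inequality gives $0\le R_n=o_{\mathbb P}(1)\sqrt{V_n}$.

Under the density assumption, $\lambda_n\xi_nf(\xi_n(1+z))\to(1-\gamma)/\gamma^2$ as $n\to\infty$ and $z\to0$. Each integral is then $\{(1-\gamma)/(2\gamma^2)+o_{\mathbb P}(1)\}z_i^2$, uniformly in $i$. This proves the last assertion. □

**Proof of Theorem 2.2.** By positive homogeneity of $\varphi_n$ and Lemma A.2, applied on a slightly larger window,
$$\frac1{n\xi_n}\sum_i\varphi_n(u\widehat\varepsilon_i+v-t)=u\,\widehat\Psi_n\left(\frac{t-v}u\right)=TH_{n,t}(u,v)+Z_n+o_{\mathbb P}(k^{-1/2}),$$
uniformly in $t\in W_n$ and $(u,v)\in\mathbb G$.

Let $\chi_n(z)=\psi_n(\xi_nz)/\xi_n$. Then $\chi_n(1)=0$, $\chi_n'(z)=-1-\lambda_n\overline F(\xi_nz)$, and
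$$\chi_n^{(j)}(z)=-\lambda_n\xi_n^{j-1}\overline F^{(j-1)}(\xi_nz)\qquad\text{for }2\le j\le J.$$
All these derivatives are bounded on $[1/4,4]$, uniformly in $n$. Since $H_{n,t}(a,b)=a\chi_n((t-b)/(a\xi_n))$, Lemma A.3 applies to a fixed multiple of $H_{n,t}$, for all $t\in W_n$. The left-hand side of (5), divided by $n\xi_n$, is thus
$$Z_n-\big(\gamma^{-1}+o(1)\big)(t/\xi_n-1)+o_{\mathbb P}(k^{-1/2}),\qquad\text{uniformly on }W_n.$$

With probability tending to 1, this continuous function has a zero within $\iota_n\xi_n/4$ of $\xi_n$. By the previous proof, $\widehat\xi_n$ is also within that distance of $\xi_n$. The zero nearest to $\widehat\xi_n$ then lies in $W_n$, so
$$\widetilde\xi_n/\xi_n-1=\gamma Z_n+o_{\mathbb P}(k^{-1/2}).\tag{12}$$
Comparing with (11) concludes the proof. □

These proofs apply without change when the number of residuals is a nonrandom $N\sim n$.

## Appendix C: Applications: Auxiliary results and their proofs

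For a density $f$, write $f_{a,b}(y)=a^{-1}f((y-b)/a)$.

**Lemma C.1.** *Let $f$ satisfy (6). Uniformly in $y\in\mathbb R$ and in $(a,b)$ in a compact subset of $(0,\infty)\times\mathbb R$,*
$$f_{a,b}(y)\asymp f(y)\qquad\text{and}\qquad|\partial_{a,b}^\alpha f_{a,b}(y)|\le C_\alpha f(y).$$
*The constants depend on $f$ only through the bounds in (6). If $\mathcal C(\gamma)$ also holds, then $y^j\overline F^{(j)}(y)=O(\overline F(y))$ as $y\to\infty$, for every $j$.*

*Proof.* Let $z=(y-b)/a$. Integrating $|(\log f)'(t)|\le C/(1+|t|)$ between $y$ and $z$ gives the first claim. Each derivative of $f_{a,b}(y)$ is a combination, with bounded coefficients, of terms $z^if^{(j)}(z)$ with $i\le j$. This gives the second claim. Finally, $\overline F(y)\ge\int_y^{2y}f\ge cyf(y)$, and (6) gives the last claim. □

In the rest of this appendix we work in model $(M)$, with $s\le d/4$ and $k=o(k_n^*)$, and $f$ is the density of $e_1=\varepsilon_1/G$. Under $(D_1)$ we condition on the design. All bounds are uniform over $\mathcal H(s,L)$ and, under $(D_1)$, over designs.

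**Lemma C.2.** *With probability tending to 1, the pilot step succeeds and, on every cube that is not discarded:*

*(i) $|a-1|\le r_n$ and $|b|\le r_n$;*

*(ii) for every $y$, the function $x\mapsto f_{a(x),b(x)}(y)$ has Hölder norm at most $Cf(y)$.*

*Proof.* There are $O(n^{1/4})$ cubes. Under $(D_2)$, the number of pilot points in each has mean at least $cn^{11/20}$. By Chebyshev's inequality and the union bound, all these numbers exceed $2p$ with probability tending to 1.

Given the design, $\overline g$ and $\overline\sigma$ have variances $O(n^{-1/2})$. Their means differ from $g(x)$ and $G\sigma(x)$ by $O(Q^{-\min(s,1)})=o(r_n)$, for every $x$ in the cube. For fixed $t>0$, the probability that either deviates from its mean by more than $tr_n$ in some cube is $O(n^{-1/4}r_n^{-2})$. This tends to 0 because $\kappa\le1/9$. Since $\sigma\ge1/L$, (i) follows.

On this event, $\overline\sigma$ is bounded away from 0, so $a$ and $b$ have bounded Hölder norms on each cube. The chain rule and Lemma C.1 give (ii). □

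We now condition on a pilot outcome satisfying (i) and (ii). Let $M_\alpha$ be the average of $(a(X_i)-1)^{\alpha_1}b(X_i)^{\alpha_2}$ over $i\in I$. By (i), truncating $\widehat M_\alpha$ can only reduce its error, so we study the untruncated estimators.

**Lemma C.3.** *Under $(D_1)$, $N\sim n$ and $\widehat M_\alpha-M_\alpha=o_{\mathbb P}(k^{-1/2})$.*

*Proof.* The pilot step removes $O(n^{3/4})$ points. There are $O(n/m)$ blocks, and each loses at most $q\binom{\ell+d}d$ anchors. Since $m\to\infty$, we get $N\sim n$.

Let $P_i$ be the law of $\widehat\varepsilon_i$, and write $\mathbb E\mu_{i\nu}=P_i+\Delta_{i\nu}$. Apply (8) to the Taylor polynomial at $X_i$ of the function in Lemma C.2(ii). This shows that
$$|\Delta_{i\nu}|(dy)\le Ch^sf(y)\,dy.\tag{13}$$

The arguments of each $K_\alpha$ in $U_{i\alpha}$ are independent. Take expectations and expand by multilinearity. The term having $\Delta_{i\nu}$ in the positions $\nu\in S$, and $P_i$ elsewhere, has coefficient
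$$(q-|S|)-(q-1)=1-|S|.$$
By (7), the term $S=\emptyset$ is the $i$th summand of $M_\alpha$. The terms with $|S|=1$ vanish. The others are $O(h^{2s})$, by (7) and (13).

By (7) and (8), $\mathbb EU_{i\alpha}^2\le C$. Distinct blocks are independent and contain at most $m$ points, so $\operatorname{Var}(\widehat M_\alpha)\le Cm/n$. Since $4s/d\le1$,
$$k\,\mathbb E(\widehat M_\alpha-M_\alpha)^2\le Ck(m/n)^{4s/d}\le Ckm/k_n^*\to0.\qquad\square$$

**Lemma C.4.** *Under $(D_2)$, $\widehat M_\alpha-M_\alpha=O_{\mathbb P}(n^{-4s/(4s+d)})=o_{\mathbb P}(k^{-1/2})$.*

*Proof.* Since $M_\alpha-\mathbb EM_\alpha=O_{\mathbb P}(n^{-1/2})$, it suffices to bound the bias and variance of $\widehat M_\alpha$ as an estimator of $\mathbb EM_\alpha$.

The design density is bounded below, so orthonormal polynomials on a cell of side $h$ are bounded by $Ch^{-d/2}$. Hence
$$|\mathcal K_h(x,x')|\le Ch^{-d}\,\mathbb 1\{x,x'\text{ lie in the same cell of side }h\}.\tag{14}$$
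The density is also bounded above, so $\Pi_h$ is bounded in supremum norm on each cell. By Taylor's formula, $|\phi-\Pi_h\phi|\le Ch^s$ on any cell of side $h$ where $\phi$ has bounded Hölder norm.

*Control of the bias.* Let $\phi_1,\dots,\phi_q$ have Hölder norm at most 1 on each cube. We claim that
$$\left|\int\prod_\nu\phi_\nu\,dP_X-\sum_{|S|\le3}\int\prod_{\nu\in S}(\Pi_{h_{|S|}}-\Pi_{h_0})\phi_\nu\prod_{\nu\notin S}\Pi_{h_0}\phi_\nu\,dP_X\right|\le Ch_1^{2s}.\tag{15}$$

Define the *scaled norm* of a function on a cell of side $h_0$ as its Hölder norm after that cell is dilated to the unit cube. The function $\mathsf v_\nu=\phi_\nu-\Pi_{h_0}\phi_\nu$ has scaled norm $O(h_0^s)$. Indeed, this is true of the Taylor remainder of $\phi_\nu$, and of the projection of that remainder, which is a polynomial of size $O(h_0^s)$. It follows that $\Pi_{h_0}\phi_\nu$ has bounded ordinary Hölder norm on each such cell.

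Expand $\prod_\nu(\mathsf v_\nu+\Pi_{h_0}\phi_\nu)$ according to the set $S$ of positions carrying $\mathsf v_\nu$. The terms with $|S|\ge4$ are $O(h_0^{4s})$, and the term $S=\emptyset$ cancels in (15).

For $1\le|S|\le3$, put $h=h_{|S|}$ and $\mathsf w_\nu=\phi_\nu-\Pi_h\phi_\nu=O(h^s)$. The corresponding term in (15) has $\mathsf v_\nu-\mathsf w_\nu$ in place of $\mathsf v_\nu$. The difference is a sum of integrals of products having at least one factor $\mathsf w_\nu$.

- A product with at least two such factors is $O(h^{2s}h_0^{s(|S|-2)})$.
- A product with exactly one has the form $\mathsf w_\nu\Phi$. By orthogonality, its integral equals that of $\mathsf w_\nu(\Phi-\Pi_h\Phi)$. If $|S|=1$, then $\Phi$ has bounded Hölder norm on cells of side $h_0$, and the integral is $O(h^{2s})$. If $|S|\ge2$, then $\Phi$ has scaled norm $O(h_0^{s(|S|-1)})$. Thus $|\Phi-\Pi_h\Phi|\le C(h/h_0)^sh_0^{s(|S|-1)}$, and the integral is $O(h^{2s}h_0^{s(|S|-2)})$.

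The left-hand side of (15) is therefore at most $C(h_1^{2s}+h_3^{2s}h_0^s+h_0^{4s})$. Since $h_3^2\asymp h_0h_1$ and $h_0^2\le Ch_1$, the claim follows.

Apply (15) to the functions $x\mapsto f_{a(x),b(x)}(y_\nu)$, whose norms are at most $Cf(y_\nu)$. Multiply by $K_\alpha(y)$ and integrate in $y$. By (7) and the independence of the subsamples, $|\mathbb E\widehat M_\alpha-\mathbb EM_\alpha|\le Ch_1^{2s}$.

*Control of the variance.* The estimator is a signed sum of boundedly many $q$-sample U-statistics with kernels
$$K_\alpha(\widehat\varepsilon_1,\dots,\widehat\varepsilon_q)\int\prod_{\nu=1}^q\mathcal K_{h(\nu)}(x,X_\nu)\,P_X(dx).$$
Here $(X_\nu,\widehat\varepsilon_\nu)$ denotes an observation from $I_\nu$. In each kernel, for some $j\in\{1,2,3\}$, at most $j$ of the sides $h(\nu)$ differ from $h_0$, and those equal $h_j$.

Let $A\subset\{1,\dots,q\}$ be nonempty, and let $\nu_0\in A$ have the smallest side. Cells are nested. By (7) and (14), the conditional expectation of the kernel given the observations indexed by $A$ is bounded in absolute value by
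$$C\prod_{\nu\in A}(1+|\widehat\varepsilon_\nu|)\prod_{\nu\in A\setminus\{\nu_0\}}h(\nu)^{-d}\,\mathbb 1\{X_\nu,X_{\nu_0}\text{ lie in the same cell of side }h(\nu)\}.$$
Its second moment is at most $C\prod_{\nu\in A\setminus\{\nu_0\}}h(\nu)^{-d}$. Hoeffding's orthogonal decomposition therefore bounds the variance of the U-statistic by
$$\frac Cn\sum_{A\ne\emptyset}\ \prod_{\nu\in A\setminus\{\nu_0\}}\frac1{nh(\nu)^d}\le\frac Cn\,(nh_j^d)^{-(j-1)}\le\frac C{n^2h_1^d}.$$
We used $nh_0^d\asymp1$, $nh_1^d\le C$ and $(nh_3^d)^2\asymp nh_1^d$. Both $h_1^{2s}$ and $(n^2h_1^d)^{-1/2}$ are of order $n^{-4s/(4s+d)}$, which completes the proof. □

## Appendix D: Applications: Proofs of the main results

**Proof of Theorem 3.1.** If $s>d/4$, then $\mathcal H(s,L)\subset\mathcal H(d/4,L')$ for some $L'$, so we assume $s\le d/4$. It suffices to argue along an arbitrary sequence of pairs $(g,\sigma)$, of nonrandom designs in case $(D_1)$, and of pilot outcomes as in Lemma C.2.

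Consider the residuals indexed by $I$, with noise variables $e_i$. They satisfy $\mathcal R$ with one fold and $\varrho_i=0$: let $\mathcal G_i$ be generated by the design and the $e_j$, $j\in I$, $j<i$. We have $r_n^J\le n^{-1/2}=o(k^{-1/2})$, and Lemmas C.1–C.4 verify the other assumptions of Theorem 2.2. Rescaling the noise leaves $Z_I$ unchanged, so (12) gives
$$G\widetilde\xi_n/\xi_n-1=\gamma Z_I+o_{\mathbb P}(k^{-1/2}).$$

Next let $H(a,b)=\mathbb E|ae_1+b|=\int|y|f_{a,b}(y)\,dy$, which is smooth by Lemma C.1. By Chebyshev's inequality given the design,
$$\frac1N\sum_{i\in I}|u\widehat\varepsilon_i+v|=TH(u,v)+O_{\mathbb P}(n^{-1/2})$$
at each of the boundedly many points of $\mathbb G$. Lemma A.3 yields $\widehat S_n=H(1,0)+o_{\mathbb P}(k^{-1/2})$, and $H(1,0)=1/G$. Hence
$$\xi_n^\dagger/\xi_n-1=\gamma Z_I+o_{\mathbb P}(k^{-1/2}).$$
Lemma A.1(iii) and (11) complete the proof. □

In the next two proofs, $\Theta:\mathbb R^d\to[0,1]$ is a smooth function supported in the ball of radius $1/8$ about the origin, with $\Theta(0)=1$.

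**Proof of Theorem 3.2.** Take a subsequence $(n_l)$ along which $k\ge c_1k_n^*$, with $c_1>0$. Since $k=o(n)$, we have $s<d/4$. Thin the subsequence so that the sum of $k^{-1/4}$ over its terms is at most $1/2$. For $n=n_l$, put
$$h=c_2(k_n^*)^{-1/(4s)},\qquad\delta=\delta_l=c_3k^{-1/4}.$$
The constants $c_2,c_3\in(0,1]$ will be chosen last. No other constant below depends on them.

*Step 1: a random scale function.* Take a unit-rate Poisson process on $\mathbb R^d$, marked with independent symmetric signs. Keep the points that have no other point within distance $1/4$ (Matérn's hard-core thinning). Let $\zeta(x)$ be the sum of the signed bumps $\pm\Theta(x-z)$ over the kept points $z$.

The field $\zeta$ is stationary and centred, has positive variance, and satisfies $|\zeta|\le1$. The bumps have disjoint supports, so the derivatives of $\zeta$ have nonrandom bounds. The value $\zeta(x)$ depends only on the marked points within distance $3/8$ of $x$. Restrictions of $\zeta$ to sets at mutual distances greater than 1 are therefore independent.

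Put $\sigma_\zeta=1+\delta\zeta(\cdot/h)$. Its Hölder norm is at most
$$1+C\delta h^{-s}\le1+Cc_3c_2^{-s}.$$
Thus $(0,\sigma_\zeta)\in\mathcal H(s,L)$ once $c_3$ is small enough, given $c_2$.

*Step 2: a family of noise laws.* Let $\varepsilon^\circ$ have the Student law in $\mathcal E(\gamma)$. Let $\zeta_1,\zeta_2,\dots$ be independent copies of $\zeta(0)$, independent of $\varepsilon^\circ$. For $\omega\in\{0,1\}^{\mathbb N}$, set
$$\varepsilon^\omega=W_\omega\,\varepsilon^\circ,\qquad W_\omega=\prod_{l\ge1}(1+\omega_l\delta_l\zeta_l).$$
Then $W_\omega\in[1/2,2]$ and $\mathbb EW_\omega=1$. The density of $\varepsilon^\omega$ is $f^\omega(y)=\mathbb E[W_\omega^{-1}f^\circ(y/W_\omega)]$. It satisfies (6) and
$$f^\omega(y)\asymp(1+|y|)^{-1-1/\gamma},\tag{16}$$
both uniformly in $\omega$. By dominated convergence, $y^{1+1/\gamma}f^\omega(y)$ has a positive limit as $y\to\infty$. Each of these laws therefore belongs to $\mathcal E(\gamma)$.

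Let $\xi^\omega$ be the $\tau_n$th expectile of $\varepsilon^\omega$, and $\psi_n^\omega$ the associated function from Appendix A. By (16) and $\psi_n^\omega(\xi^\omega)=0$, we have $\xi^\omega\asymp\lambda_n^\gamma$ uniformly in $\omega$.

Fix $n=n_l$ and $\omega$ with $\omega_l=0$. Let $\omega'$ be obtained by setting this coordinate to 1. Then $\varepsilon^{\omega'}=(1+\delta\zeta_l)\varepsilon^\omega$, with independent factors.

*Step 3: the two expectiles are separated.* The function $a\mapsto a\psi_n^\omega(\xi^\omega/a)$ vanishes at $a=1$. On $[1/2,3/2]$, its second derivative is
$$\lambda_n(\xi^\omega)^2a^{-3}f^\omega(\xi^\omega/a)\ge c\,\xi^\omega,$$
by (16). Evaluate the function at $1+\delta\zeta_l$ and take expectations. This gives $\psi_n^{\omega'}(\xi^\omega)\ge c\,\xi^\omega\delta^2$. Again by (16), the slope of $\psi_n^{\omega'}$ is bounded on $[\xi^\omega,\infty)$. Hence, for some $c_4>0$,
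$$\xi^{\omega'}\ge\xi^\omega(1+z_0/\sqrt k),\qquad z_0=c_4c_3^2.\tag{17}$$

*Step 4: the two experiments are close.* Take $g=0$ and noise $\varepsilon^\omega$. Let $\mathbb P_\omega$ be the law of the data when $\sigma=1$. Let $\mathbb Q_\omega$ be their law when $\sigma=\sigma_\zeta$, averaged over an independent field $\zeta$.

For a separated design and $c_2\le c_0$, the variables $\zeta(X_i/h)$ are i.i.d. given the design. Then $\mathbb Q_\omega=\mathbb P_{\omega'}$.

Under $(D_2)$, join $i$ and $j$ when $\|X_i-X_j\|\le h$. The expected number of edges is at most $Cn^2h^d=Cc_2^dk_n^*$. Moreover $nh^d\le n^{-(d-4s)/(d+4s)}$. Counting spanning trees, the expected number of connected sets of $j_0+1$ points is $O(n(nh^d)^{j_0})$. This tends to 0 for a large fixed $j_0$. So, with probability tending to 1, all components have at most $j_0$ points.

Condition on such a design. Under both $\mathbb Q_\omega$ and $\mathbb P_{\omega'}$, responses in different components are independent. On singletons their laws agree. On any other component, both densities have the form
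$$\mathbb E\prod_if^\omega_{1+\delta\chi_i,\,0}(y_i),\qquad\text{with }|\chi_i|\le1\text{ and }\mathbb E\chi_i=0.$$
By Taylor's formula and Lemma C.1, both equal $(1+O(\delta^2))\prod_if^\omega(y_i)$, uniformly in the $y_i$ and in $\omega$. Their chi-square divergence, and hence their Kullback–Leibler divergence, is $O(\delta^4)$.

There are no more such components than edges. Summing the divergences and using the inequalities of Pinsker and Jensen, we obtain, uniformly in $\omega$,
$$d_{\rm TV}(\mathbb Q_\omega,\mathbb P_{\omega'})\le C(c_2^dk_n^*\delta^4)^{1/2}+o(1)\le C_1c_2^{d/2}c_3^2+o(1).\tag{18}$$
This bound thus holds for both types of design.

*Step 5: conclusion.* Let $\Phi_\gamma$ be the distribution function of the limit in (3). There is $c_5>0$ such that $\Phi_\gamma(z_0)-1/2\ge c_5c_3^2$. Choose $c_2$ so small that $C_1c_2^{d/2}\le c_5/2$, with $c_2\le c_0$ in the separated case. Then choose $c_3$ as in Step 1. For $n=n_l$ and any $\omega$, define
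$$\Delta_l(\omega)=\big|\mathbb Q_\omega\big(T_n\le\xi^\omega(1+z_0/\sqrt k)\big)-\Phi_\gamma(z_0)\big|+\big|\mathbb P_\omega(T_n\le\xi^\omega)-\tfrac12\big|.$$

Suppose that (3) holds uniformly over $\mathcal H(s,L)$ for each of the laws $\varepsilon^\omega$. Then $\Delta_l(\omega)\to0$ for every $\omega$. By dominated convergence, $\int\Delta_l\,d\pi\to0$, where $\pi$ is the fair coin-tossing measure.

On the other hand, (17) and (18) give, uniformly over $\omega$ with $\omega_l=0$,
$$\Phi_\gamma(z_0)-\Delta_l(\omega)\le\mathbb Q_\omega(T_n\le\xi^{\omega'})\le\tfrac12+\Delta_l(\omega')+\tfrac12c_5c_3^2+o(1).$$
Integrating over $\{\omega_l=0\}$ yields $\liminf_l\int\Delta_l\,d\pi\ge c_5c_3^2/4>0$. This is a contradiction. □

**Proof of Proposition 3.1.** Let $h=n^{-1/(2s+d)}$, and let $x_0$ be the centre of $[0,1]^d$. Take $\sigma=1$. Let $\mathbb P_0$ and $\mathbb P_1$ correspond to $g_0=0$ and $g_1=ch^s\Theta((\cdot-x_0)/h)$, with $c$ so small that $(g_1,1)\in\mathcal H(s,L)$.

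By Lemma C.1, the second moment of $d\mathbb P_1/d\mathbb P_0$ under $\mathbb P_0$ is at most $(1+Ch^{2s+d})^n=O(1)$. Hence $\mathbb P_1$ is contiguous to $\mathbb P_0$.

Since $nh^d\to\infty$, with probability tending to 1 there is a first index $i$ with $g_1(X_i)\ge ch^s/2$. This index depends only on the design, so $\varepsilon_i=O_{\mathbb P}(1)$. Under $\mathbb P_0$, condition (2) gives $\widehat\varepsilon_i-Y_i=o_{\mathbb P}(k^{-1/2})$. By contiguity, the same holds under $\mathbb P_1$. Under $\mathbb P_1$, condition (2) also gives $\widehat\varepsilon_i-Y_i+g_1(X_i)=o_{\mathbb P}(k^{-1/2})$. Therefore $\sqrt k\,h^s\to0$. □

**Proof of Corollary 3.1.** Compute a unit vector $\widehat\beta$ from the first $\lceil n^{2/3}\rceil$ observations, so that $\widehat\beta-\beta=O_{\mathbb P}(n^{-1/3})$. Apply the estimator for $(D_1)$, with $d=1$ and $s=1/4$, to the other observations. Use as covariate
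$$X_i'=\frac12+\frac{\widehat\beta^\top X_i}{2(1+\max_j\|X_j\|)}\in[0,1].$$
Here $k_n^*\sim n$, so $k=o(k_n^*)$ at every intermediate level.

Condition on $\widehat\beta$ and on the covariates. With probability tending to 1, the location and scale of every $Y_i$ are within $n^{-1/4}$ of $g(\widehat\beta^\top X_i)$ and $\sigma(\widehat\beta^\top X_i)$. The latter are functions of $X_i'$ belonging to a fixed class $\mathcal H(1/4,L)$.

Define $(a_i,b_i)$ from the true location and scale of $Y_i$. The discrepancy affects the proof of Theorem 3.1 in only two places. In Lemma C.2, it adds $O(n^{-1/4})=o(r_n)$ to the pilot errors. In (13), by Lemma C.1, it adds at most $Cn^{-1/4}f(y)\le Ch^{1/4}f(y)$. Both bounds are thus unchanged, and the proof of Theorem 3.1 applies. □
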